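\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{An Elementary Proof of the Tractable Formulation of Wasserstein
Distributionally Robust Regret-Optimal Control under Partial Observability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\thispagestyle{plain}
\pagestyle{plain}

\begin{abstract}
This paper gives a short, self-contained proof of a theorem of Hajar, Kargin
and Hassibi, which expresses distributionally robust regret-optimal control
with measurement feedback through matrix inequalities. The setting is theirs:
a finite horizon, linear causal controllers, and a Wasserstein-2 ball of
positive radius around a nominal distribution with identity second moment. We
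read the main matrix inequality as a pointwise bound on the regret. Taking
expectations bounds the worst-case regret, and a linear image of the nominal
disturbance attains the bound. The reduction uses only completion of squares,
the spectral theorem and the intermediate value theorem. It needs no strong
duality theorem and no absolute continuity of the nominal distribution. The
proof also shows that the Nehari constraint can be deleted, so that one
semi-definite program replaces the original sequence of programs.
\end{abstract}

\section{Introduction}

Regret-optimal (RO) control~\cite{sabag} judges a causal controller by how
much its cost exceeds that of a noncausal benchmark. For the
measurement-feedback (MF) setting, in which only noisy outputs are observed,
Goel and Hassibi~\cite{ROMF} chose the $H_2$-optimal noncausal controller as
the benchmark and reduced the design to a Nehari problem.

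Distributionally robust (DR) control optimizes an expectation under the least
favorable distribution in a given set, commonly a Wasserstein-2 ball. Al Taha,
Yan and Bitar~\cite{DRORO} applied this criterion to regret with full
information and obtained a semi-definite program (SDP). Hajar, Kargin and
Hassibi~\cite{HKH} treated measurement feedback. For a finite horizon, linear
controllers and an identity nominal second moment, their main
result~\cite[Thm.~IV.3]{HKH} turns this DR-RO-MF problem into a program that
is an SDP for each value of a scalar $\gamma$.

Their derivation, the only one known to us, rests on three earlier results.
The first is strong duality for Wasserstein balls~\cite{GK}. The second is the
evaluation of the dual for quadratic losses~\cite[Thm.~2]{DRORO}, which
assumes an absolutely continuous nominal distribution and a nonzero top
eigenvalue. The third is the Nehari reduction~\cite[Thm.~4]{ROMF}, which uses
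two unitary transformations. Strong duality has a short proof through the
Legendre transform~\cite{ZYG}, but this leaves the other steps in place.
Quadratic losses can also be handled by the Gelbrich moment bound followed by
convex duality~\cite{KENS,KSW}. More recently, Yan and Scherer~\cite{YS}
obtained an output-feedback SDP for a different benchmark, again from strong
duality.

The present paper proves the theorem of~\cite{HKH} without any of these
results. One identity, \eqref{eq:gap} below, writes the difference between the
objective of the program and the expected regret as the sum of two terms: the
unused transport budget and the slack in the matrix inequality. Both
directions of the theorem are read from it. The two terms can be made to
vanish together because a nonzero regret matrix has positive trace.

Several ingredients are borrowed, although we verify each of them here. The
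rotation $\Psi$ of the disturbances, the block form of the regret and the
Nehari variables are from~\cite{ROMF}. The worst-case linear map and its
scalar equation appear in~\cite[Thm.~17]{KENS} and~\cite[Thm.~3]{DRORO}. The
latter, which checks that this map attains a dual value obtained beforehand
from strong duality, is the argument closest to ours. Our upper bound is the
familiar weak duality estimate, and closing it with a scalar equation is the
classical method for trust-region problems~\cite{MS}. Our contribution is the
direct argument that combines these pieces and makes the rest unnecessary.

Section~\ref{sec:prelim} sets up the system and the regret, and
Section~\ref{sec:pb} states the DR-RO-MF problem. Section~\ref{sec:cvx} proves
the theorem and derives the single SDP.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean norm and the induced operator norm,
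$\|\cdot\|_F$ for the Frobenius norm, and $(a,b)$ for a stacked column vector.
A matrix with $N\times N$ blocks is \emph{causal} if it is block lower
triangular, and \emph{strictly causal} if its diagonal blocks also vanish.
Products and inverses of causal matrices are causal.

\subsection{A Linear Dynamical System}
Let $x_{t+1}=Ax_t+Bu_t+w_t$ and $y_t=Cx_t+v_t$, with $x_0=0$, where
$x_t,w_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and $y_t,v_t\in\mathbb R^p$.
Stacking each signal over $t=0,\dots,N-1$ gives
\begin{equation}
x=Fu+Gw,\qquad y=Ju+Lw+v,
\end{equation}
with $F,G,J,L$ strictly causal. As in~\cite{HKH}, the cost weights are
absorbed into $x$ and $u$, so the cost is $\|x\|^2+\|u\|^2$. The disturbance
is $\xi\coloneqq(w,v)\in\mathbb R^d$, where $d\coloneqq N(n+p)$.

By Cholesky factorization, there are invertible causal matrices $T^{1/2}$,
$U^{1/2}$ and $V^{1/2}$ such that
\begin{equation}
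\begin{aligned}
T&\coloneqq I+F^TF=T^{T/2}T^{1/2},\\
U&\coloneqq I+LL^T=U^{1/2}U^{T/2},\\
V&\coloneqq I+L^TL=V^{T/2}V^{1/2}.
\end{aligned}
\end{equation}
The exponents $T/2$, $-1/2$ and $-T/2$ denote the transpose, the inverse and
the inverse transpose of a factor.

\subsection{Controller Design}
Let $\mathcal K$ be the space of causal $Nm\times Np$ matrices. A controller
$u=Ky$ with $K\in\mathcal K$ produces the input $u=E(Lw+v)$, where the Youla
parameter $E$ satisfies
\begin{equation}\label{eq:youla}
E=K(I-JK)^{-1},\qquad K=(I+EJ)^{-1}E.
\end{equation}
Both inverses exist because $J$ is strictly causal, and both formulas say that
$E=K+EJK$. Hence $K\mapsto E$ is a bijection of $\mathcal K$.

\subsection{Regret with Measurement-Feedback}
The benchmark of~\cite{ROMF,HKH} applies the input $u=E_0(Lw+v)$, where
\begin{equation}
E_0\coloneqq-T^{-1}F^TGL^TU^{-1}
\end{equation}
is in general not causal. The regret $R(K,\xi)$ is the cost of $K$ minus the
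cost of the benchmark under the same disturbance $\xi$.

\section{Distributionally Robust Regret-Optimal Control}\label{sec:pb}

For distributions $\mu_0,\mu$ on $\mathbb R^d$, the squared Wasserstein-2
distance $W_2^2(\mu_0,\mu)$ is the infimum of $\mathbb E\|\xi-\xi_0\|^2$ over
all couplings, that is, all random pairs with $\xi_0\sim\mu_0$ and
$\xi\sim\mu$. We fix a radius $r$ and a nominal distribution $\mu_0$ and
assume, as does the theorem of~\cite{HKH}, that
\begin{equation}\label{eq:ass}
r>0,\qquad M_0\coloneqq\mathbb E_{\mu_0}[\xi\xi^T]=I.
\end{equation}
Nothing else is required of $\mu_0$. The DR-RO-MF problem is
\begin{equation}\label{eq:pb}
\inf_{K\in\mathcal K}\rho(K),\qquad
\rho(K)\coloneqq\sup_{W_2(\mu_0,\mu)\le r}\mathbb E_\mu[R(K,\xi)].
\end{equation}
Every $\mu$ in this ball has finite second moments, so all expectations below
are finite.

\section{Tractable Formulation}\label{sec:cvx}

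We first compute the regret, then find its worst case for a fixed controller,
and finally minimize over controllers.

\subsection{DR-RO-MF Control Problem}
The program of~\cite{HKH} is built from the matrices
\begin{equation*}
W\coloneqq-T^{-T/2}F^TGL^TU^{-T/2},\quad
P\coloneqq V^{-T/2}G^TFT^{-1/2}.
\end{equation*}
To a controller $K$ with Youla parameter $E$ we attach
\begin{equation}\label{eq:Z}
Z\coloneqq T^{1/2}EU^{1/2}-W=T^{1/2}(E-E_0)U^{1/2}.
\end{equation}
We also use the matrix
\begin{equation}
\Psi\coloneqq\begin{bmatrix}I&L^T\\-L&I\end{bmatrix}
\begin{bmatrix}V^{-1/2}&0\\0&U^{-T/2}\end{bmatrix}.
\end{equation}
It is orthogonal, since the columns of its first factor have Gram matrix
$\operatorname{diag}(V,U)$.

\begin{lem}[cf.~\cite{ROMF}]\label{lem:regret}
Let $z=(a,b)\coloneqq\Psi^T\xi$, with $a\in\mathbb R^{Nn}$ and
$b\in\mathbb R^{Np}$. Then
\begin{equation}\label{eq:regret}
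R(K,\xi)=\|Zb\|^2+2a^TPZb\eqqcolon z^T\mathcal Cz,
\end{equation}
and the symmetric matrix $\mathcal C$ so defined has trace $\|Z\|_F^2$.
\end{lem}

\begin{proof}
Up to a term that depends only on $w$, the cost $\|Fu+Gw\|^2+\|u\|^2$ equals
\begin{equation}\label{eq:square}
\|T^{1/2}u+T^{-T/2}F^TGw\|^2.
\end{equation}
The second block row of $z=\Psi^T\xi$ and the first block row of $\xi=\Psi z$
give
\begin{equation*}
Lw+v=U^{1/2}b,\qquad w=V^{-1/2}a+L^TU^{-T/2}b.
\end{equation*}
So for $u=E(Lw+v)$, the quantity \eqref{eq:square} is $\|Zb+P^Ta\|^2$. For the
benchmark it is $\|P^Ta\|^2$, and subtraction gives \eqref{eq:regret}. The
diagonal blocks of $\mathcal C$ are $0$ and $Z^TZ$.
\end{proof}

Let $X$ be a symmetric $d\times d$ matrix, partitioned like $z$. The objective
and the main constraint matrix of~\cite{HKH} are
\begin{equation}
f(\gamma,X)\coloneqq\gamma(r^2-d)+\Tr X,
\end{equation}
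\begin{equation*}
\mathcal L(\gamma,X,Z)\coloneqq
\begin{bmatrix}
X_{11}&X_{12}&\gamma I&0&0\\
X_{12}^T&X_{22}&0&\gamma I&0\\
\gamma I&0&\gamma I&-PZ&0\\
0&\gamma I&-Z^TP^T&\gamma I&Z^T\\
0&0&0&Z&I
\end{bmatrix}.
\end{equation*}
For $\gamma>0$, let $M_\gamma$ be the lower triangular matrix with positive
diagonal such that
\begin{equation}\label{eq:M}
M_\gamma^TM_\gamma=\gamma^{-1}I+\gamma^{-2}P^TP.
\end{equation}
The next lemma is the core of the argument.

\begin{lem}\label{lem:core}
Assume \eqref{eq:ass}. Fix $K\in\mathcal K$, and let $Z$ be as in
\eqref{eq:Z}.
\begin{enumerate}
\item If $\gamma\ge0$ and $\mathcal L(\gamma,X,Z)\succeq0$, then
$\rho(K)\le f(\gamma,X)$.
\item If $Z\ne0$, there exist $\gamma>0$ and $X\succ0$ such that
$\mathcal L(\gamma,X,Z)\succeq0$, $\rho(K)=f(\gamma,X)$ and
$\|M_\gamma Z\|<1$.
\end{enumerate}
\end{lem}

\begin{proof}
For $z_0$ and $z=(a,b)$ in $\mathbb R^d$, define the slack
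\begin{equation*}
\Delta(z_0,z)\coloneqq\gamma\|z-z_0\|^2+z_0^T(X-\gamma I)z_0-z^T\mathcal Cz.
\end{equation*}
The quadratic form of $\mathcal L$ at the vector $(-z_0,z,s)$ is
\begin{equation*}
z_0^TXz_0-2\gamma z_0^Tz+\gamma\|z\|^2-2a^TPZb+2s^TZb+\|s\|^2,
\end{equation*}
which equals $\Delta(z_0,z)+\|s+Zb\|^2$ by \eqref{eq:regret}. Hence
$\mathcal L\succeq0$ if and only if $\Delta\ge0$ everywhere.

Now let $(\xi_0,\xi)$ be a square-integrable pair with $\xi_0\sim\mu_0$, and
put $z_0=\Psi^T\xi_0$ and $z=\Psi^T\xi$. Then $\|z-z_0\|=\|\xi-\xi_0\|$ and
$\mathbb E[z_0z_0^T]=I$. Taking the expectation of $\Delta$ gives
\begin{multline}\label{eq:gap}
f(\gamma,X)-\mathbb E[R(K,\xi)]\\
=\gamma\bigl(r^2-\mathbb E\|\xi-\xi_0\|^2\bigr)+\mathbb E[\Delta(z_0,z)].
\end{multline}

1) Let $W_2(\mu_0,\mu)\le r$. Drop the nonnegative last term of
\eqref{eq:gap} and take the supremum over couplings of $\mu_0$ and $\mu$. This
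yields
\begin{equation*}
f(\gamma,X)-\mathbb E_\mu[R(K,\xi)]
\ge\gamma\bigl(r^2-W_2^2(\mu_0,\mu)\bigr)\ge0.
\end{equation*}

2) We make both terms on the right of \eqref{eq:gap} vanish. Let
$\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\mathcal C$. Their sum
is $\|Z\|_F^2>0$, so $\lambda_1>0$. For $\gamma>\lambda_1$, put
$D\coloneqq\gamma(\gamma I-\mathcal C)^{-1}$ and $X\coloneqq\gamma D\succ0$.
Then
\begin{equation}
\Delta(z_0,z)=(z-Dz_0)^T(\gamma I-\mathcal C)(z-Dz_0)\ge0,
\end{equation}
so $\mathcal L\succeq0$. Choose $\xi\coloneqq\Psi D\Psi^T\xi_0$, that is,
$z=Dz_0$. Then $\Delta(z_0,z)=0$ and
\begin{equation}\label{eq:secular}
\mathbb E\|\xi-\xi_0\|^2=\|D-I\|_F^2
=\sum_{i=1}^d\frac{\lambda_i^2}{(\gamma-\lambda_i)^2}.
\end{equation}
This sum is continuous in $\gamma>\lambda_1$. It tends to $\infty$ as
$\gamma\downarrow\lambda_1$ and to $0$ as $\gamma\to\infty$, so we can choose
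$\gamma$ to make it $r^2$. The distribution of $\xi$ then lies in the ball,
and \eqref{eq:gap} gives $f(\gamma,X)=\mathbb E[R(K,\xi)]\le\rho(K)$. By
part~1, equality holds.

Finally, for any $b\ne0$ take $z=(\gamma^{-1}PZb,\,b)$. By \eqref{eq:regret}
and \eqref{eq:M},
\begin{align*}
0<z^T(\gamma I-\mathcal C)z
&=\gamma\|b\|^2-\|Zb\|^2-\gamma^{-1}\|PZb\|^2\\
&=\gamma\bigl(\|b\|^2-\|M_\gamma Zb\|^2\bigr).
\end{align*}
Thus $\|M_\gamma Z\|<1$.
\end{proof}

It remains to pass to the variables of~\cite{HKH}. Let $W_{+,\gamma}$ be the
causal part of $M_\gamma W$, and put
\begin{equation*}
W_{-,\gamma}\coloneqq M_\gamma W-W_{+,\gamma},\qquad
H_\gamma\coloneqq M_\gamma^{-1}W_{+,\gamma}-W.
\end{equation*}
The range of $\gamma$ is written as $\gamma\ge0$ in~\cite{HKH}. We write
$\gamma>0$ because $M_\gamma$ is undefined at zero.

\begin{thm}[Tractable formulation of DR-RO-MF~\cite{HKH}]\label{thm:main}
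Assume \eqref{eq:ass}. Problem \eqref{eq:pb} has the same value as
\begin{equation}\label{eq:main}
\begin{aligned}
&\inf_{Y\in\mathcal K,\ \gamma>0,\ X\succeq0}\
\gamma\bigl(r^2-N(n+p)\bigr)+\Tr X\\
&\text{s.t. }\begin{cases}
\mathcal L(\gamma,X,M_\gamma^{-1}Y+H_\gamma)\succeq0,\\[2pt]
\begin{bmatrix}I&(Y-W_{-,\gamma})^T\\Y-W_{-,\gamma}&I\end{bmatrix}\succ0.
\end{cases}
\end{aligned}
\end{equation}
Each feasible point yields, through \eqref{eq:youla} and
\begin{equation}\label{eq:E}
E=T^{-1/2}M_\gamma^{-1}(Y+W_{+,\gamma})U^{-1/2},
\end{equation}
a controller $K\in\mathcal K$ with $\rho(K)\le f(\gamma,X)$.

If $E_0$ is not causal, both infima are attained, and the optimal controllers
are exactly those obtained from minimizers of \eqref{eq:main}. If $E_0$ is
causal, the value is $0$ and the benchmark is the optimal controller. It is
obtained from feasible points whose objective tends to $0$.
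\end{thm}

\begin{proof}
Fix $\gamma>0$. The matrices $T^{1/2}$, $U^{1/2}$ and $M_\gamma$ are causal
and invertible, so \eqref{eq:E} and \eqref{eq:youla} define a bijection
$Y\mapsto K$ of $\mathcal K$. Substituting \eqref{eq:E} into \eqref{eq:Z}
gives
\begin{equation*}
Z=M_\gamma^{-1}Y+H_\gamma,\qquad M_\gamma Z=Y-W_{-,\gamma}.
\end{equation*}
The constraints of \eqref{eq:main} therefore read
$\mathcal L(\gamma,X,Z)\succeq0$ and $\|M_\gamma Z\|<1$.

By part~1 of Lemma~\ref{lem:core}, every feasible point has objective at least
$\rho(K)$. By part~2, every $K$ with $Z\ne0$ comes from a feasible point with
objective exactly $\rho(K)$. If $Z=0$, then $\rho(K)=0$. In that case
$X=\gamma I$ gives $\Delta=\gamma\|z-z_0\|^2$, so it is feasible for every
$\gamma>0$, and its objective $\gamma r^2$ tends to $0$ with $\gamma$. Hence
the two values agree.

As a function of $E$, the worst-case regret $\rho$ is a supremum of
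polynomials, so it is lower semicontinuous. Moreover,
\begin{equation}\label{eq:coercive}
\rho(K)\ge\mathbb E_{\mu_0}[R(K,\xi)]=\Tr\mathcal C=\|Z\|_F^2.
\end{equation}
Its sublevel sets in $E$ are thus compact, and an optimal controller exists.
If $E_0$ is not causal, then $Z\ne0$ for every $K\in\mathcal K$ by
\eqref{eq:Z}, and the claim about minimizers follows from the previous
paragraph. If $E_0$ is causal, \eqref{eq:coercive} shows that $E=E_0$ is the
only optimum.
\end{proof}

\noindent\textbf{Remark 1:} The proof is constructive. For a controller with
$Z\ne0$, a worst-case disturbance is $\Psi D\Psi^T\xi_0$, with
$\gamma>\lambda_1$ chosen to make \eqref{eq:secular} equal to $r^2$. This is
the disturbance described in~\cite[Thm.~IV.1]{HKH}. The hypothesis
$\lambda_1\ne0$ made there is automatic when $Z\neq0$, by
Lemma~\ref{lem:regret}.

\noindent\textbf{Remark 2:} The same proof covers any finite second moment
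$M_0\succ0$. Put $\Sigma=\Psi^TM_0\Psi$ and replace the objective by
$\gamma r^2+\Tr((X-\gamma I)\Sigma)$, so that \eqref{eq:gap} still holds. If
$q_1,\dots,q_d$ are orthonormal eigenvectors of $\mathcal C$, the $i$th term
of the sum in \eqref{eq:secular} acquires the weight $q_i^T\Sigma q_i>0$,
which changes neither limit. The bound \eqref{eq:coercive} becomes
$\rho(K)\ge\lambda_{\min}(\Sigma)\|Z\|_F^2-c\|Z\|_F$ for a constant $c$.
Hence the values still agree and, when $E_0$ is not causal, the statement on
minimizers still holds.

\subsection{A Single Semi-Definite Program}
The data of \eqref{eq:main} depend nonlinearly on $\gamma$, and \cite{HKH}
solves one SDP for each trial value of $\gamma$. Part~1 of
Lemma~\ref{lem:core} did not use the Nehari constraint $\|M_\gamma Z\|<1$.
That constraint and the search over $\gamma$ can therefore both be removed.
The result is a counterpart, for the present benchmark, of the SDPs
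in~\cite{DRORO,YS}.

\begin{cor}
Assume \eqref{eq:ass}. Problem \eqref{eq:pb} has the same value as the SDP
\begin{equation}\label{eq:sdp}
\begin{aligned}
&\min_{E\in\mathcal K,\ \gamma\ge0,\ X=X^T}\ \gamma(r^2-d)+\Tr X\\
&\text{s.t. }\ \mathcal L(\gamma,X,T^{1/2}EU^{1/2}-W)\succeq0.
\end{aligned}
\end{equation}
The minimum is attained, and every minimizer gives an optimal controller
through \eqref{eq:youla}.
\end{cor}

\begin{proof}
The objective and the constraint matrix are affine in $(E,\gamma,X)$. By
part~1 of Lemma~\ref{lem:core}, every feasible point has objective at least
$\rho(K)$. Take an optimal $K$, which exists by Theorem~\ref{thm:main}. A
feasible point with objective $\rho(K)$ is given by part~2 if $Z\ne0$, and by
$\gamma=0$, $X=0$ if $Z=0$.
\end{proof}

\section{Conclusion}
We proved the finite-horizon DR-RO-MF formulation of~\cite{HKH} for linear
controllers, a positive radius and any nominal distribution with identity
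second moment. The identity \eqref{eq:gap} and one scalar equation replace
both the strong duality theorem and the analysis of the dual function. Of the
Nehari reduction, only one rotation and one test vector remain. The test
vector serves only to recover the original form of the program, since the
single SDP \eqref{eq:sdp} already solves the control problem.

\begin{thebibliography}{10}

\bibitem{sabag}
O.~Sabag, G.~Goel, S.~Lale, and B.~Hassibi, ``Regret-optimal controller for
the full-information problem,'' in \emph{American Control Conference}, 2021,
pp.~4777--4782.

\bibitem{ROMF}
G.~Goel and B.~Hassibi, ``Regret-optimal measurement-feedback control,'' in
\emph{Learning for Dynamics and Control}, PMLR, 2021, pp.~1270--1280.
arXiv:2011.12785.

\bibitem{DRORO}
F.~Al~Taha, S.~Yan, and E.~Bitar, ``A distributionally robust approach to
regret optimal control using the Wasserstein distance,'' in \emph{IEEE
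Conference on Decision and Control}, 2023, pp.~2768--2775. arXiv:2304.06783.

\bibitem{HKH}
J.~Hajar, T.~Kargin, and B.~Hassibi, ``Wasserstein distributionally robust
regret-optimal control under partial observability,'' in \emph{59th Annual
Allerton Conference on Communication, Control, and Computing}, 2023.
arXiv:2307.04966.

\bibitem{GK}
R.~Gao and A.~Kleywegt, ``Distributionally robust stochastic optimization with
Wasserstein distance,'' \emph{Mathematics of Operations Research}, vol.~48,
no.~2, pp.~603--655, 2023.

\bibitem{ZYG}
L.~Zhang, J.~Yang, and R.~Gao, ``A short and general duality proof for
Wasserstein distributionally robust optimization,'' arXiv:2205.00362, 2022.

\bibitem{KENS}
D.~Kuhn, P.~Mohajerin~Esfahani, V.~A. Nguyen, and S.~Shafieezadeh-Abadeh,
``Wasserstein distributionally robust optimization: Theory and applications in
machine learning,'' in \emph{Operations Research \& Management Science in the
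Age of Analytics}, INFORMS, 2019, pp.~130--166. arXiv:1908.08729.

\bibitem{KSW}
D.~Kuhn, S.~Shafiee, and W.~Wiesemann, ``Distributionally robust
optimization,'' arXiv:2411.02549, 2024.

\bibitem{YS}
S.~Yan and C.~W. Scherer, ``Distributional robustness in output feedback
regret-optimal control,'' arXiv:2508.10150, 2025.

\bibitem{MS}
J.~J. Mor\'e and D.~C. Sorensen, ``Computing a trust region step,''
\emph{SIAM Journal on Scientific and Statistical Computing}, vol.~4, no.~3,
pp.~553--572, 1983.

\end{thebibliography}

\end{document}
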